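# Tropical Rank and the Number of Queues for Throughput-Optimal Affinity Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Load balancing of $N$ task types on $M$ multi-skilled servers is usually done with a queue for every type or every server, although one queue is enough when all service rates agree. Yekkehkhany and Nagi raised the question of how the queueing structure should depend on the heterogeneity of the rates. We study it for slotted systems with Poisson arrivals and bounded, non-preemptive service times, in which servers can take only the heads of queues. Let $r$ be the tropical rank of the matrix of logarithmic mean service times. If no service time is deterministic, every throughput-optimal policy needs at least $r$ queues, even if it knows all parameters. If an arriving task may be inserted anywhere in its queue, $r$ queues suffice, and the policy can be blind to arrival and service rates. If all service times are deterministic, $r$ first-in-first-out (FIFO) queues suffice. For random service times of at most $S$ slots, whose distribution at each server is determined by one of $L$ locality levels, $O(SLr\log^3(2Lr)\log(2MN))$ FIFO queues suffice. The factor $S$ cannot be replaced by $S^{o(1)}$. The results concern stability, and no delay optimality is claimed.

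## 1. Introduction

In affinity scheduling, the time needed to process a task depends on both its type and its server. The standard throughput-optimal algorithms use one of two queueing structures. Fluid model planning [2], Max-Weight [3] and the generalized c$\mu$-rule [4] keep a queue for each task type. MinDrift [5] and the PANDAS algorithms [1], [6], [7] keep at least one queue for each server. Both numbers can be large: a data center that stores three replicas of each data chunk on $M$ servers has $\binom M3$ task types.

On the other hand, a single queue is throughput optimal when all service rates are equal. Yekkehkhany and Nagi [1] point to this contrast and ask for a unified algorithm whose queueing structure is only as complex as the system. Their Blind GB-PANDAS algorithm measures complexity by the number of distinct rates at each server, and it still needs at least $M$ queues. This leaves open which property of the service rates forces a system to have many queues.

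We show that the property is the *tropical rank* $r$ of the service rate matrix. This is the size of the largest square submatrix in which a unique assignment of types to servers maximizes the product of the rates. It can be as large as $\min\{M,N\}$, but it can also be constant or logarithmic when no two types and no two servers are alike. For Poisson arrivals and service times of at most $S$ slots, we prove the following.

- **Sorted queues (Theorem 1).** Suppose that a task may be inserted at any position when it arrives, as in a priority queue, and that no service time is deterministic. Then the minimum number of queues for throughput optimality is exactly $r$. The lower bound holds for policies with unlimited memory and full knowledge of the parameters, and it covers FIFO queues.
- **FIFO queues (Theorem 2).** With deterministic service times, $r$ FIFO queues suffice. With random service times whose distributions are determined by at most $L$ locality levels per server, $O(SLr\log^3(2Lr)\log(2MN))$ suffice. For fixed $S$ and $L$, this matches the lower bound up to logarithmic factors.
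- **Separation (Theorem 3).** Some systems with highly variable service times have $r=O(\log M)$ but need $\Omega(M/\log M)$ FIFO queues. A polynomial dependence on $S$ is therefore unavoidable.

Each upper bound is first obtained by an explicit rule that knows the parameters. A general reduction, which is not computationally efficient, then gives a blind policy with the same number of queues.

The main difficulty is FIFO service with random service times. The order of a queue is fixed before it is known which servers will become free, yet near the boundary of the capacity region almost no idling or inefficient service can be afforded. We use small tropical rank to split most of the traffic into a few pools with an expansion property. In almost every slot, the tasks at the front of a pool can be perfectly matched to the servers that call on it. A few further queues absorb the exceptions without loss of capacity.

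Section 2 gives the model and defines the rank. Section 3 presents the algorithms. Section 4 states the lemmas and proves the theorems. Section 5 evaluates the bounds on examples, Section 6 discusses related work, and Section 7 concludes. The lemmas are proved in the Appendix.

## 2. System Model

There are $M$ servers and $N$ task types. Time is slotted and the system starts empty.

**Service times:** A task of type $i$ occupies server $m$, without preemption, for a number of slots with distribution $F_{im}$ on $\{1,\dots,S\}$ and mean $1/\mu_{im}$. Service times are independent and are not revealed in advance. The service rate matrix is $B_\mu=(\mu_{im})$. The distinct entries of column $m$ are the *locality levels* of server $m$, and $L$ is the largest number of levels at a server. The distributions are *level-determined* if $F_{im}=F_{jm}$ whenever $\mu_{im}=\mu_{jm}$. We assume this only where stated.

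**Task arrivals:** The numbers of type $i$ tasks arriving at the start of each slot are Poisson with mean $\lambda_i$, independently over types and slots. (The analysis in [1] uses bounded arrivals, and its simulations use Poisson arrivals.) Our algorithms handle simultaneous arrivals in random order. We write $|\cdot|$ for the sum of the entries of a vector or flow.

### 2.1 Queueing Structure

A policy with $K$ queues places each arriving task at once in one queue, where it stays until its service starts. In every slot, after the arrivals, the free servers act one after another in an order chosen by the policy. Each may take the current head of any queue or remain idle.

In a *FIFO queue*, tasks join at the tail. In a *sorted queue*, an arriving task may be inserted at any position, but waiting tasks are never rearranged. A policy may randomize and may use the whole history, including the types of all waiting tasks. It is *blind* if it is given only $M$, $N$ and $K$.

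Let $Q(t)$ be the number of tasks in the system just before slot $t$. A policy is *stable* if $\limsup_T T^{-1}\sum_{t<T}\mathbb E Q(t)<\infty$.

### 2.2 Capacity Region

With $\mathbf e_i$ the unit vectors, put

$$
\bar\Lambda=\sum_{m=1}^M \operatorname{conv}\{0,\mu_{1m}\mathbf e_1,\dots,\mu_{Nm}\mathbf e_N\}.
$$

The *load* of $\lambda\ge0$ is the least $\rho$ with $\lambda\in\rho\bar\Lambda$. The capacity region $\Lambda$ consists of the vectors with load below one, as in [1]. A policy is *throughput optimal* if it is stable for every $\lambda\in\Lambda$. We ignore the trivial case $\lambda=0$.

### 2.3 Tropical Rank of the Service Rate Matrix

**Definition 1.** The number $r$ is the largest $k$ such that, in some $k\times k$ submatrix of $B_\mu$, exactly one permutation maximizes the product of the selected entries.

This is the tropical rank [8] of the matrix $(\ln(1/\mu_{im}))$.

A *price vector* is a nonzero $v\in\mathbb R_{\ge0}^N$. It defines

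$$
p_m=\max_i v_i\mu_{im}>0,\qquad \bar p=\sum_m p_m=\max_{\lambda\in\bar\Lambda}v\cdot\lambda .
$$

The pair $(i,m)$ is *tight* if $v_i\mu_{im}=p_m$. The tight pairs form a bipartite graph $G_v$.

**Definition 2.** A *staircase* in a bipartite graph $G$ is a sequence of edges $(i_1,m_1),\dots,(i_k,m_k)$ such that $i_a$ is not adjacent to $m_b$ whenever $a<b$. The *height* $h(G)$ is the greatest length of a staircase.

**Lemma 1.**

(a) $h(G_v)\le r$ for every price vector $v$.

(b) There is a price vector with exactly $r$ positive entries such that every server has exactly one tight type, and each of these $r$ types is tight for some server.

(c) Every vertex of $\bar\Lambda$ has at most $r$ nonzero entries and is obtained by devoting each server to at most one type.

(d) If $\lambda$ has load $\rho$, there are a price vector $v$ and a flow $x\ge0$ on the edges of $G_v$ with

$$
\sum_m x_{im}=\lambda_i/\rho\quad\text{for all }i,\qquad \sum_i x_{im}/\mu_{im}=1\quad\text{for all }m. \tag{1}
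$$

(e) If $B_\mu$ takes two values and $G$ is the graph of the faster pairs, then $r\le h(G)+1$.

## 3. Load Balancing Algorithms with Few Queues

A *frame rule* of length $T$ places the arrivals of $T$ consecutive slots in $K$ empty queues. It then serves them, starting with all servers free and with no further arrivals. Its *clearing time* $C$ is the number of service slots until the last task is completed, with $C=0$ for an empty frame. The rule is *fast* if $\mathbb EC<T$.

Frame rules give policies as follows. The tasks of each frame are placed behind those of earlier frames. The service of a frame begins when its arrivals have ended and the preceding frame is cleared. This requires no additional queues.

In this section $\lambda\in\Lambda$ has load $\rho<1$, and $v,x$ are as in Lemma 1(d).

### 3.1 The Sorted Rule

Write $\lambda/\rho=\sum_j\omega_ju^j$ as a convex combination of vertices of $\bar\Lambda$.

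**Routing Policy:** A task of type $i$ receives key $j$ with probability $\rho\omega_ju^j_i/\lambda_i$. If $i$ is the $k$th nonzero entry of $u^j$, the task joins queue $k$. Each queue is sorted by key.

**Scheduling Policy:** The keys are processed in increasing order. For key $j$, each server works on the type to which $u^j$ devotes it, until all tasks with that key are completed.

### 3.2 The Booking Rule for Deterministic Service Times

Each server has a booked time $b_m$, initially zero.

**Routing Policy:** A task of type $i$ is booked on the tight server $m$ with the least $b_m$. Its start time is $b_m$, after which $b_m$ grows by $1/\mu_{im}$. The task joins the first FIFO queue that is empty or whose last task has a start time no later than its own.

**Scheduling Policy:** Every task is taken by its booked server at its start time. This is possible because start times are nondecreasing along each queue.

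### 3.3 The Pooled Rule for Random Service Times

Here the distributions are level-determined. A *port* is a pair $o=(m,\alpha)$, where $\alpha$ is a locality level of server $m$. In the *port graph* $H$, type $i$ is adjacent to $(m,\alpha)$ if $(i,m)$ is tight and $\mu_{im}=\alpha$. All tasks served through one port have the same service time distribution. We regard $x$ as a flow on $H$ and let $\beta_o$ be its total at port $o$.

**Lemma 2.** The height $R=h(H)$ is at most $Lr$. Moreover, $x$ can be changed, keeping its totals at all types and ports, so that every port with $\beta_o>0$ has a neighbor $\iota(o)$ with $x_{\iota(o),o}\ge\beta_o/N$, and $\iota$ takes at most $R$ values.

Set

$$
\nu=2MN,\qquad \kappa=\frac1{\log_2(2R)},\qquad \delta=\frac{\kappa}{16},\qquad A=60\,\delta^{-2}\ln\nu .
$$

**Queueing Structure:** The flow $x$, which has $|x|\le M$, is divided among FIFO queues in three steps.

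1. *Reserve queues.* Each value $i$ of $\iota$ has a queue. It receives the flow $\beta_o/N$ on every edge $(i,o)$ with $\iota(o)=i$.

2. *Pools.* Call a port *heavy* if $\beta_o\ge1/\nu$, and let $y$ be the remaining flow at heavy ports. While $|y|\ge2RA$, choose a nonempty induced subgraph $H[U,V]$, with heavy ports and no isolated vertices, that maximizes
$$
y(U,V)\big/h(H[U,V])^{1+\kappa}. \tag{2}
$$
Move its flow from $y$ to a new queue $g$, called a pool. Denote its vertex sets, height, flow and total flow by $U_g$, $V_g$, $h_g$, $y^g$ and $X_g$.

3. *Private and crew queues.* Let $z$ be all the flow that is left, and let $z_m$ be its total at server $m$. If $z_m>\delta/(2S)$, this flow gets a *private queue*. The other servers are packed greedily into *crews* of total flow at most $1/(2S)$, and each crew gets one queue.

Since $R^\kappa\le2$, comparison in (2) with all of the remaining flow $y$ gives

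$$
X_g\ge h_g|y|/(2R)\ge Ah_g . \tag{3}
$$

Hence there are at most $\min\{M,\,1+2R\ln M\}$ pools. Ports that are not heavy carry at most $1/2$ in total, so $|z|\le3RA$. Every crew but one has flow above $1/(4S)$. The number of queues is therefore at most

$$
R+(1+2R\ln M)+\frac{6SRA}{\delta}+(12SRA+1)=O\big(SR\log^3(2R)\log\nu\big). \tag{4}
$$

**Routing Policy:** A task of type $i$ picks one of the pieces of flow at $i$, with probability proportional to its size. It joins the queue of that piece and is marked with its server. Marks matter only in crew queues.

A queue with total flow $\phi$ thus receives a Poisson$(\rho\phi T)$ number of independent, identically distributed tasks. We imagine each queue continued by an infinite sequence of independent dummy tasks with the same distribution. A server that takes a dummy idles for a simulated service time.

**Scheduling Policy:** Time is divided into *blocks* of $\ell$ slots, each followed by $S$ slots in which nothing starts. Here $\ell$ is a multiple of $2S$ such that $\sigma=\ell/(\ell+S)>\rho$. Blocks are divided into *rounds* of $2S$ slots.

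In each round, a crew of flow $\phi$ is activated independently with probability $2S\phi$. The head of its queue is then taken by the marked server, in the first slot of the round in which that server is free. This task finishes before the last slot of the round.

At all other times in a block, a free server $m$ starts a *ticket*. Its label is drawn independently, with probability proportional to the following weights, where $o$ ranges over the ports of $m$.

| Label | Weight |
|---|---|
| main $(g,o)$, for $o\in V_g$ | $y^g(o)$ |
| spare $(g,o)$, for $o\in V_g$ | $\nu^{-2}$ |
| reserve $o$ | $\beta_o/N-\nu^{-2}\,\#\{g:o\in V_g\}$ |
| private, if $m$ has a private queue | $z_m$ |

The weights are nonnegative because there are at most $M$ pools and they use only heavy ports. At the start of a block, each server is held for an independent delay in $\{0,\dots,S-1\}$, drawn from the equilibrium distribution of its ticket durations.

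The *debt* $d_{g,o}$ is the number of main $(g,o)$ tickets started so far, minus the number of tasks taken from pool $g$ through port $o$. The *callers* of pool $g$ in a slot are the ports that start a main ticket for $g$, and those that start a spare ticket for $g$ while their debt is positive. Tickets are filled as follows.

- If the $n$ callers of a pool can be perfectly matched in $H$ to its first $n$ tasks, they take these tasks in queue order.
- Otherwise the slot *fails* for that pool. One caller adjacent to the head takes it, if there is such a caller.
- Every other ticket at a port $o$ takes the head of the reserve queue of $\iota(o)$.
- A private ticket takes the head of the private queue.

Fix $\rho'\in(\rho/\sigma,1)$. After $\lfloor\rho'T\rfloor$ slots, any remaining tasks of the frame are served one at a time.

## 4. Throughput Optimality and the Number of Queues

Section 4.1 states the lemmas behind the lower and upper bounds. Section 4.2 combines them.

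### 4.1 Preliminary Lemmas

Given a price vector, say that server $m$ *wastes* slot $t$ if it is idle or is serving a type that is not tight for it. Let $Z(T)$ count the wasted pairs $(m,t)$ with $t<T$.

**Lemma 3.** For every price vector $v$ there is $\gamma>0$ such that, for all $\lambda$, all policies and all $T$,

$$
(\max_i v_i)\,\mathbb EQ(T)\ge\gamma\,\mathbb EZ(T)-(\bar p-v\cdot\lambda)T-\bar pS .
$$

**Lemma 4.** Suppose that no $F_{im}$ is deterministic, and let $v$ be as in Lemma 1(b). There are $n$ and $c>0$ such that $\mathbb EZ(T)\ge c\lfloor T/n\rfloor$ for every $\lambda\in\Lambda$ and every policy with fewer than $r$ sorted queues.

The next lemma reduces the upper bounds to finding fast frame rules.

**Lemma 5.** For each $M,N,K$ and each of the two kinds of queues, there is a blind policy with $K$ such queues that is stable whenever a fast frame rule with $K$ such queues exists.

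**Lemma 6.** The sorted rule and, for deterministic service times, the booking rule use at most $r$ queues and are fast for large $T$.

We turn to the pooled rule. Fix a pool $g$, and write $U,V,X,y$ for $U_g,V_g,X_g,y^g$. For a nonempty set $I$ contained in $U$ or in $V$, let $\Gamma(I)$ be its neighborhood in $H[U,V]$. Let $h(I)$ be the height of the subgraph induced by $I\cup\Gamma(I)$, and let $y(I)$ be the flow at $I$. Put

$$
w(I)=Xh(I)/h_g\ge Ah(I).
$$

The set $I$ is *closed* if it contains every vertex on its side whose neighbors all lie in $\Gamma(I)$. A *test set* is a closed set with $h(I)\le h_g/2$.

**Definition 3.** A multiset of vertices from one side of the pool is *balanced* if

- it has at most $(1-4\delta)w(I)$ elements in each test set $I$ on its own side, and
- it has at least $(1-4\delta)w(I)$ elements in $\Gamma(I)$ for each test set $I$ on the other side.

**Lemma 7.**

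(a) Every nonempty $I$ has $y(\Gamma(I))\ge w(I)$, and every test set has $y(I)\le(1-8\delta)w(I)$.

(b) At most $\nu^j$ test sets have $h(I)=j$.

(c) Balanced multisets of types and of ports, of equal size, have a perfect matching in $H$.

Call an integer *admissible* if it lies in $[(1-3\delta)X,(1+3\delta)X]$. A position in the pool's queue is *bad* if, for some admissible $n$, the types of the $n$ tasks beginning there are not balanced.

**Lemma 8.** Let the scheduling policy of Section 3.3 run indefinitely.

(a) Almost surely, tickets with a given label start at long-run rate $\sigma$ times the weight of the label.

(b) Each position is bad with probability at most $\nu^{-5}$.

(c) The slots of each block can be classified as *typical* or *atypical*, independently and identically over blocks, so that each is atypical with probability at most $\nu^{-5}$. In a typical slot the callers are balanced, their number is admissible, and every type in $U$ is adjacent to a caller.

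**Lemma 9.** The pooled rule is fast for large $T$.

### 4.2 Main Theorems and Proofs

**Theorem 1.** There is a blind throughput-optimal policy with $r$ sorted queues. If no service time distribution is deterministic, there is a nonempty open subset of $\Lambda$ on which $\mathbb EQ(T)$ grows linearly under every policy with fewer than $r$ sorted or FIFO queues, even a policy that knows all parameters.

**Proof:** The first statement follows from Lemmas 5 and 6. For the second, take $v,n,c$ from Lemma 4 and $\gamma$ from Lemma 3. Since $\bar p$ is the maximum of $v\cdot\lambda$ over $\bar\Lambda$, the positive vectors $\lambda\in\Lambda$ with $\bar p-v\cdot\lambda<\gamma c/(2n)$ form a nonempty open set. For these vectors the two lemmas give

$$
(\max_i v_i)\,\mathbb EQ(T)\ge\frac{\gamma c}{2n}\,T-\gamma c-\bar pS .
$$

FIFO queues are a special case of sorted queues. ∎

**Theorem 2.** There is a blind throughput-optimal policy with $K$ FIFO queues in each of the following cases.

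(a) All service times are deterministic and $K\ge r$.

(b) The distributions are level-determined and $K\ge c_0\,SLr\log^3(2Lr)\log(2MN)$, where $c_0$ is an absolute constant.

**Proof:** For every $\lambda\in\Lambda$ there is a fast frame rule with at most $K$ FIFO queues. In case (a) this is Lemma 6. In case (b) it follows from Lemma 9, the count (4), and the bound $R\le Lr$ of Lemma 2. Lemma 5 gives one blind policy that is stable for all these $\lambda$. ∎

The last theorem shows that the factor $S$ in Theorem 2(b) cannot be replaced by $S^{o(1)}$.

**Theorem 3.** Let $n$ be large and $k=\lceil3\log_2n\rceil$. There is a system with level-determined distributions, $M=N=n$, $L=2$, $S=2n^7+2$ and $r\le2k$, in which every throughput-optimal policy with FIFO queues has more than $n/(200k)$ queues.

**Proof:** Take a bipartite graph $G$ on $n$ types and $n$ servers with a perfect matching and with no complete or empty $k\times k$ rectangle. A uniformly random graph has these properties with probability tending to one; for the rectangles, use the union bound $2n^{2k}2^{-k^2}$.

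On an edge, the service time is $1$ with probability $1-1/n$ and is otherwise uniform on $\{2,\dots,n^7+1\}$. Off the edges it is twice such a variable. A staircase of length $2k$ contains an empty $k\times k$ rectangle, so $r\le2k$ by Lemma 1(e).

Let $\mu$ be the rate on edges and let $\lambda_i=(1-\varepsilon)\mu$ for all $i$. Then $\lambda\in\Lambda$, and $a=|\lambda|$ lies in $[n^{-5},2n^{-5}]$ for small $\varepsilon$. Suppose that a policy with $K\le n/(200k)$ FIFO queues is stable. Below, a *rate* is an expected count per slot, in the limit along a sequence of horizons on which $\mathbb EQ(T)$ is bounded. For the all-ones price vector $G_v=G$, and Lemma 3 shows that waste has rate $O(\varepsilon)$. We take $\varepsilon$ sufficiently small in terms of $n$.

*Segments.* Cut the tasks entering each queue into segments, closing a segment as soon as it contains $k$ distinct types. The open segments contain fewer than $n/200$ types. Hence in every slot some segment gains a new type with probability at least $a/2$. Segments close at rate at least $a/(2k)$. By stability they are *finished*, meaning that their last task starts, at the same rate. We show that this is impossible.

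*Epochs.* A server *wakes* in slot $t$ if it completed a task of length at least two in slot $t-1$. Begin a new epoch in slot $0$, and in each slot $t$ with an arrival, a wake-up, or waste in slot $t$ or $t-1$. Only servers that are free in the first slot of an epoch start tasks in it. Each stops at its first task of length at least two. So, given the history through the decisions of the first slot, each starts at most $n$ tasks in expectation.

Call an epoch *simple* if its first slot has no arrival, has exactly one free server, and neither it nor the preceding slot has waste.

*Other epochs.* Apart from the first, an epoch that has a free server and is not simple begins with one of three events.

- Waste, which has rate $O(\varepsilon)$.
- An arrival together with a free server. Free server-slots have rate at most $a+O(\varepsilon)\le2a$, so this has rate at most $2a^2$.
- A wake-up from a task served on an edge, together with another free server. Wake-ups from the $n^5$ longest durations have rate at most $an^{-3}$. Any other wake-up has conditional probability at most $n^{-5}$ given the past, independently of completions at other servers. The total rate is at most $an^{-3}+2an^{-4}$.

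These epochs have rate at most $2an^{-3}$, and each has at most $n^2$ starts in expectation. They finish segments at rate at most $2a/n$.

*Simple epochs.* These begin with wake-ups from tasks served on edges, so they have rate at most $a/n$. Each finishes at most $K$ segments whose service had begun earlier. This contributes at most $a/(200k)$.

To finish any other segment, the epoch's server must be adjacent to all $k$ types of the first untouched closed segment of some queue. Fewer than $Kk$ servers qualify, and they are determined by the decisions up to the previous slot. Treating the longest sixteenth of the durations separately, as above, wake-ups of qualifying servers have rate at most

$$
0.07\,a/n+16Kk\,n^{-7}\le0.15\,a/n .
$$

Each such epoch contains at most $n/k$ whole segments in expectation.

Altogether, segments are finished at rate at most $2a/n+0.155\,a/k<a/(2k)$, a contradiction. ∎

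## 5. Examples

The lower bounds in this section assume that no service time is deterministic.

**The two extremes.** If $\mu_{im}$ is a type factor times a server factor, then $r=1$. If the rates are generic, then $r=\min\{M,N\}$, so the smaller of the two classical structures is optimal.

**Three replicas.** Let the types be all triples of servers, with the fastest rate attained exactly on the three servers of the triple. The pairs $(\{a,a+1,a+2\},\,a+2)$, for $1\le a\le M-2$, form a staircase for the all-ones prices. Hence $r\ge M-2$, whatever the rack structure. The version of GB-PANDAS with one queue per server [1] is within two queues of the minimum.

**Anti-affinity.** Let $M=N\ge2$, with two rates, and let type $i$ be slow only on server $i$. Then $r=2$ [8, Example 4.4]. Two sorted queues suffice for every $M$, although all rows and all columns are distinct.

**Random locality.** Let there be two rates, with each pair fast independently with probability $q$, and put $k=\lceil(2/q)\ln(MN)\rceil$. A $k\times k$ rectangle of slow pairs exists with probability at most $(MN)^ke^{-qk^2}\le1/(MN)$. If there is none, $r\le2k$ by Lemma 1(e). For $M=N$ and fixed $q$ and $S$, with high probability $O(\log M)$ sorted queues suffice. With level-determined distributions, so do $O(\log^2M\,(\log\log M)^3)$ FIFO queues. The classical structures use at least $M$.

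Computing the minimum number of sorted queues is NP-hard even with two rates, since deciding whether a zero-one matrix has tropical rank at least $k$ is NP-complete [9, Theorem 13].

## 6. Related Work

The question comes from [1], which builds on [6], [7]. Later work on weighted-workload routing, such as the steady-state analysis of Xu [10], retains queues at every server. Stability without knowledge of rates is also studied in [11]. Sparse architectures [12] and rate-matrix pruning [13] reduce the number of type-server pairs in use, which is a different resource. Ji, Joo and Shroff [14] avoid per-flow information in multi-hop networks, and Karol, Hluchyj and Morgan [15] quantify head-of-line blocking in a given switch architecture. We know of no earlier characterization of the number of queues needed for a general rate matrix.

Tropical rank is studied by Develin, Santos and Sturmfels [8]. Parts (a)–(c) and (e) of Lemma 1 are essentially their Theorem 4.2 and Proposition 4.3 in queueing language, and part (d) is the standard duality of [2]. The polytope $\bar\Lambda$ is also the Ricardian production set, which Shiozawa [16] studies with tropical methods.

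Several ingredients of the algorithms are borrowed. Time-sharing over vertices is familiar from Birkhoff–von Neumann switches [17]. The booking rule runs first-come-first-served on the tight graph, a discipline studied for compatibility graphs in [18]. Its choice of queue is the classical method for sorting with parallel queues [19], and its analysis uses an exponential potential as in [20]. Extracting an expander by maximizing a penalized density follows an idea of Komlós and Szemerédi [21]; in (2), the height takes the place of the number of vertices.

## 7. Conclusion and Future Work

When no service time is deterministic, tropical rank is exactly the number of sorted queues needed for throughput optimality. For level-determined distributions with bounded $S$ and $L$, it also gives the number of FIFO queues up to logarithmic factors. Blind policies attain the same upper bounds.

Several questions remain. The constant in Theorem 2(b) is large, and we do not know whether the logarithms or the assumption on levels can be removed. The pooled rule relies on ordering the servers that are free in one slot, so continuous time would need another argument. We have no matching lower bound for deterministic service times. The capacity lost with fewer than $r$ queues may be small, which calls for an approximate version of the theory. Finally, frames can cause long delays, and the number of queues needed for heavy-traffic delay optimality is not determined here.

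## Appendix

### A. Proof of Lemma 1

(a) A staircase has distinct types and distinct servers. Every permutation $\pi$ other than the identity has $\pi(a)>a$ for some $a$. Hence

$$
\prod_a v_{i_a}\mu_{i_am_{\pi(a)}}<\prod_a p_{m_a}=\prod_a v_{i_a}\mu_{i_am_a}.
$$

The prices $v_{i_a}$ are positive, so the identity is the unique maximizer in this submatrix.

(b) Relabel so that the identity is the unique maximizer on rows and columns $1,\dots,r$. Give the arc $a\to b$, for $a\ne b$, the length $\ln(\mu_{aa}/\mu_{ba})$. Every directed cycle describes a competing permutation and so has positive length. This remains true when all arcs are shortened by a small amount.

Let $\varphi_b$ be the distance from $1$ to $b$ with the shortened arcs. Put $v_b=e^{\varphi_b}$ for $b\le r$ and $v_b=0$ otherwise. Then $v_b\mu_{ba}<v_a\mu_{aa}$ for $a\le r$ and $b\ne a$. A small generic change of the positive entries preserves these inequalities and breaks the ties at all other servers.

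(c) A vertex is the unique maximizer of some linear functional $u$, so $u$ has a unique maximizer in each summand of $\bar\Lambda$. If $u$ has no positive entry, the vertex is zero. Otherwise each server is devoted to its unique tight type for the prices $u^+$. One edge for each type in use forms a staircase, and (a) applies.

(d) The set $\bar\Lambda$ is closed downward in the nonnegative orthant. By minimality of $\rho$, it misses the open set of vectors that exceed $\lambda/\rho$ in every entry. Separating the two sets gives a price vector with $v\cdot\lambda/\rho=\bar p$. Since $\lambda/\rho\in\bar\Lambda$, some $x\ge0$ satisfies the first part of (1) and has $\sum_ix_{im}/\mu_{im}\le1$. Then

$$
\bar p=\sum_{m}\sum_i v_i\mu_{im}\,\frac{x_{im}}{\mu_{im}}\le\sum_mp_m=\bar p .
$$

As every $p_m$ is positive, all servers are fully loaded and only tight pairs carry flow.

(e) A unique maximizing permutation has at most one slow pair, because exchanging two slow pairs cannot lower the product. Among its fast pairs, draw an arc $a\to b$ when $a\ne b$ and type $i_a$ is fast on server $m_b$. A directed cycle would give a second maximizer. So the fast pairs can be ordered as a staircase. ∎

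### B. Proof of Lemma 2

Give the port $(m,\alpha)$ the *value* $p_m/\alpha$. Every type adjacent to it has this price. Take a staircase $(i_a,o_a)$ of length $R$ in $H$, and let $m_a$ be the server of $o_a$. Order the distinct values at random. Keep the index $a$ if the value of $o_a$ comes first among the values of the ports of $m_a$. Some order keeps at least $R/L$ indices.

Sort the kept indices by this order of values, and within one value by their original order. Suppose that $a$ precedes $b$ and $(i_a,m_b)$ is tight. Then $v_{i_a}$ is the value of a port of $m_b$. Since $b$ was kept, this value must equal that of $o_b$. Hence $a<b$ and $i_a$ is adjacent to $o_b$, a contradiction. The kept pairs thus form a staircase in $G_v$, and $R/L\le r$.

The vector of type totals of $x$ lies in the polytope

$$
\sum_{o:\,\beta_o>0}\beta_o\operatorname{conv}\{\mathbf e_i:i\text{ adjacent to }o\},
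$$

which has dimension at most $N-1$. By Carathéodory's theorem it is a convex combination of at most $N$ vertices, one of which has weight at least $1/N$.

Each vertex maximizes a functional with distinct entries. It therefore comes from a ranking of the types, by the flow in which every port is fed entirely by its highest-ranked neighbor. Replace $x$ by the corresponding combination of these flows. Let $\iota(o)$ be the neighbor chosen by $o$ at the vertex of largest weight. Listing the values of $\iota$ from the highest rank down, each with a port that chose it, gives a staircase. So there are at most $R$ values. ∎

### C. Proof of Lemma 3

Let $\gamma$ be the least of the numbers $p_m$ and the numbers $p_m-v_i\mu_{im}$ for pairs that are not tight. Award a credit $v_i\mu_{im}$ for every slot in which server $m$ serves type $i$. A service time is independent of the decision to start the task, so a started task of type $i$ earns $v_i$ in expectation.

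The tasks started before $T$ earn at most $\bar p(T+S)-\gamma Z(T)$ in total. The tasks that arrive before $T$ have expected total price $(v\cdot\lambda)T$. The total price of those not yet started is at most $(\max_iv_i)Q(T)$. Subtracting gives the claim. ∎

### D. Proof of Lemma 4

Let the policy have $K<r$ queues, and consider a window of $n$ slots. Condition on the earlier history and on the remaining times of the tasks in service.

If nothing arrives in the window, the tasks started in it form a prefix of each queue, of length at most $Mn$. The vector of their type counts therefore lies in a set $D$, fixed by the conditioning, with

$$
\#D\le(Mn+1)^K .
$$

For each server, sample in advance the service times of the next $n$ tasks of its tight type. Let $\mathbf n$ be the vector of type counts that would be started in the window if every server served its tight type without pause.

For each of the $r$ types, choose one server for which it is tight, and two values $s<s'$ in the support of its service time there. Change that server's $n$ samples from $s'$ to $s$, one at a time. Its number of starts rises from at most $n/s'+1$ to at least $(n-S)/s$, in steps smaller than $S$. For large $n$ it takes at least $n/(2S^3)$ values. The $r$ chosen servers affect different entries, so $\mathbf n$ takes at least $(n/(2S^3))^r$ values. Each has probability at least $q^{Mn}$, where $q$ is the smallest positive probability in any $F_{im}$.

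Fix $n$ so large that $(n/(2S^3))^r>(Mn+1)^{r-1}$. Then $\mathbf n\notin D$ with probability at least $q^{Mn}$. Independently, nothing arrives with probability at least $e^{-Mn}$, since $|\lambda|\le M$. When both events occur, some slot of the window is wasted. Summing over disjoint windows proves the lemma with $c=(q/e)^{Mn}$. ∎

### E. Proof of Lemma 5

Let $Y$ be the number of tasks in a frame. A *table of size $n$* is a deterministic frame rule of length at most $n$ that follows a lookup table while at most $n$ tasks have arrived, and for at most $n$ service slots. Beyond these limits it appends arrivals to the first queue and serves tasks one at a time. Its clearing time is at most $n+SY$. The tables form a countable family that depends only on $M,N,K$ and the kind of queue.

Truncate a fast rule in this way. The new clearing time is at most $C+SY$, and it equals $C$ once $n\ge\max\{T,Y,C\}$. By dominated convergence, the truncated rule is fast for large $n$. Fixing a suitable value of its internal randomness gives a fast table.

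Enumerate the tables. In *stage* $s$, use the table whose index is the exponent of $2$ in $s$, or a fixed table of size one if that table has size above $s$. Every table then eventually recurs with bounded gaps. Stage $s$ lasts $n_s=(s!)^2$ frames. The blind policy runs stages $1,2,\dots$, and returns to stage $1$ whenever the system is empty at the end of a frame. These returns divide time into independent, identically distributed cycles.

Let $W_j$ be the time needed after the end of frame $j$ to clear all frames up to $j$. With $T_j$ and $C_j$ the length and clearing time of that frame,

$$
W_j=(W_{j-1}-T_j)^++C_j ,
$$

and a cycle ends when $W_j=0$. Under the fast table this is a Markov chain, with $\mathbb Ee^{\theta(C-T)}<1$ for small $\theta>0$. From any $W\le T$ it moves to zero with probability at least $e^{-MT}$. Hence, for large $D$, the function $(e^{\theta W}+D)\mathbf 1\{W>0\}$ contracts in expectation by a factor $e^{-c}<1$ at every step taken from a positive state. Starting from $W$, the chain avoids zero for $n_s$ steps with probability at most $(e^{\theta W}+D)e^{-cn_s}$.

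The stages before $s$ last at most $\sum_{s'<s}s'n_{s'}\le2n_s/s$ slots. At the start of stage $s$, the value of $W$ is at most $2n_s/s$ plus $S$ times the number of arrivals in those slots. Its exponential moment is therefore $e^{o(n_s)}$. If $s$ is large and uses the fast table, the cycle outlasts stage $s$ with probability at most $e^{-cn_s/2}$.

The next stage that uses this table ends within $n_ss^{O(1)}$ slots of the start of the cycle. So the cycle length $\tau$ has finite moments of all orders. The sum of $Q(t)$ over a cycle is at most $\tau$ times the number of arrivals in the cycle. This has finite mean, by Wald's second identity and the Cauchy–Schwarz inequality. The renewal-reward theorem gives stability. ∎

### F. Proof of Lemma 6

*Sorted rule.* Lemma 1(c) bounds the number of queues by $r$. The number of type $i$ tasks with key $j$ is Poisson with mean $\rho\omega_ju^j_iT$. When key $j$ is processed, these tasks are at the front of their queue and are served at total rate $u^j_i$. By the law of large numbers, the key takes at most $\rho\omega_jT+o(T)$ slots in probability. Since $C\le SY$, the variables $C/T$ are uniformly integrable, and $\limsup_T\mathbb EC/T\le\rho$.

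*Booking rule.* If a task joins queue $k>1$, the last task of queue $k-1$ was booked earlier and starts strictly later. Repeating this observation gives $k$ tasks, listed in booking order, with types $i_a$, servers $m_a$ and start times $s_1>\dots>s_k$.

Let $a<b$. When task $a$ was booked, the booked time of $m_b$ was at most $s_b<s_a$. So $m_b$ is not tight for $i_a$. The $k$ pairs form a staircase, and $k\le r$ by Lemma 1(a).

For $\theta>0$ put $\Phi=\sum_mp_me^{\theta b_m}$. Booking type $i$ on a tight server $m$ raises $\Phi$ by at most $\theta e^{\theta S}v_ie^{\theta b_m}$, because $p_m/\mu_{im}=v_i$. The chosen server has the least $b_m$ among the tight ones. By (1), the expected increase for one task is at most

$$
\theta e^{\theta S}\frac{\rho}{|\lambda|}\sum_{i,m}x_{im}v_ie^{\theta b_m}=\theta e^{\theta S}\frac{\rho}{|\lambda|}\,\Phi .
$$

The number of tasks is Poisson$(|\lambda|T)$, so at the end of the frame $\mathbb E\Phi\le\bar p\exp(\theta e^{\theta S}\rho T)$. Jensen's inequality gives

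$$
\mathbb EC=\mathbb E\max_mb_m\le e^{\theta S}\rho T+\theta^{-1}\ln(\bar p/\min_mp_m).
$$

Choose $\theta$ with $e^{\theta S}\rho<1$, and then $T$ large. ∎

### G. Proof of Lemma 7

Suppose that no edge joins $I\subseteq U$ to $I'\subseteq V$. A staircase with types in $I$, followed by a staircase with ports in $I'$, is again a staircase. With $h(\emptyset)=0$, this gives

$$
h(I)+h(I')\le h_g . \tag{5}
$$

For a set $I$ on either side, maximality in (2) gives

$$
y(I)\le X\big(h(I)/h_g\big)^{1+\kappa}. \tag{6}
$$

(a) Apply (5) and (6) to the complement of $\Gamma(I)$ on its side. Its flow is at most $X(1-h(I)/h_g)$, so $y(\Gamma(I))\ge w(I)$. For a test set, (6) gives

$$
y(I)\le2^{-\kappa}w(I)\le(1-\kappa/2)w(I)=(1-8\delta)w(I).
$$

(b) A closed set is determined by its neighborhood. Let $I_0\subseteq I$ be minimal with $\Gamma(I_0)=\Gamma(I)$. Each member of $I_0$ has a neighbor shared with no other member, and these edges form a staircase. Hence $I_0$ has between $1$ and $h(I)$ members. Since $U$ and $V$ have at most $\nu$ vertices together, there are at most $\nu^j$ choices when $h(I)=j$.

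(c) Suppose that there is no perfect matching. By Hall's theorem, some $I\subseteq U$ contains more of the given types than $\Gamma(I)$ contains of the given ports. Enlarging $I$ without changing $\Gamma(I)$, we may take $I$ closed.

Put $I'=V\setminus\Gamma(I)$. Then $\Gamma(I')=U\setminus I$ and $I'$ is closed. Since the multisets have equal size, $I'$ contains more of the given ports than $\Gamma(I')$ contains of the given types. In particular, both $I$ and $I'$ are nonempty. By (5), one of them is a test set, and this contradicts balance. ∎

### H. Proof of Lemma 8

(a) The duration of a ticket at a port has the same distribution whichever task fills it. A private ticket takes a fresh independent task. We may therefore sample the labels and durations of all tickets in advance. They are independent over servers and blocks, and independent of the *crew data*, meaning the activations, marks and durations of crew tasks.

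Let $e_m$ be the load that crew flow puts on server $m$, so that $e_m\le\delta/2$. By (1), the sum over the labels of weight times mean duration is $1-e_m$.

Give server $m$ a clock that stops during its crew tasks. Because of the initial delay, its tickets form a stationary marked renewal process on this clock, which we extend to all integer times. A ticket with a given label starts at a given clock time with probability equal to its weight divided by $1-e_m$.

The clock time elapsed in a block is determined by the crew data and has mean $\ell(1-e_m)$. So the expected number of tickets with the label is $\ell$ times its weight. The strong law over blocks proves (a).

For (b) and (c), we use the Chernoff bounds for a sum of independent indicators in the following form. Let $u\le2w$. If the mean is at most $u$, the sum reaches $u+\delta w$ with probability at most $e^{-\delta^2w/6}$. If the mean is at least $u$, the same bound holds for the sum falling to $u-\delta w$. When $w\ge Aj$, this bound is at most $\nu^{-10j}$.

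(b) It suffices to check the upper bounds of Definition 3 for the largest admissible length, and the lower bounds for the smallest. A task has type $i$ with probability $y(\{i\})/X$. By Lemma 7(a), the relevant means are at most $(1+3\delta)(1-8\delta)w(I)\le(1-5\delta)w(I)$ and at least $(1-3\delta)w(I)$, respectively. By Lemma 7(b), a position is bad with probability at most $\sum_{j\ge1}\nu^{-9j}\le\nu^{-5}$.

(c) Fix a slot $t$, counted from the start of its block. Let $D_m$ be the total duration of the crew tasks of $m$ in this block, up to and including the round of $t$. Let $\xi_m$ be the label, if any, of the ticket that starts at clock time $t-D_m$. By stationarity, the $\xi_m$ are independent of each other and of the crew data.

Let $\chi_m$ indicate that $m$ has a crew task in this round, so that $\mathbb E\chi_m\le\delta$. If $\chi_m=0$, the ticket that $m$ starts in slot $t$ is exactly $\xi_m$. If $\chi_m=1$, it starts either $\xi_m$ or no ticket, because the crew task precedes all its tickets in the round.

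Let $\Psi^+$ be the set of ports whose label $\xi_m$ is main or spare for pool $g$. Let $\Psi^-$ be the set of those whose label is main for $g$ and whose server has $\chi_m=0$. Whatever the debts, the set of callers contains $\Psi^-$ and is contained in $\Psi^+$. For $I\subseteq V$,

$$
\mathbb E\,\#(\Psi^+\cap I)\le(1+\delta)y(I)+1,\qquad \mathbb E\,\#(\Psi^-\cap I)\ge(1-\delta)y(I). \tag{7}
$$

The first count is a sum of independent indicators, one for each server. For the second, crews are independent and at most one $\chi_m$ in a crew equals one. Hence

$$
\mathbb E\prod_m(1+c_m\chi_m)\le\prod_m(1+c_m\mathbb E\chi_m)\qquad\text{for all }c_m\ge0 .
$$

For indicators $\eta,\chi$ and $\theta>0$ we have $e^{-\theta\eta(1-\chi)}=e^{-\theta\eta}(1+(e^{\theta\eta}-1)\chi)$. Conditioning on the $\xi_m$ therefore shows that the Laplace transform of $\#(\Psi^-\cap I)$ is at most what it would be for independent $\chi_m$. So the lower Chernoff bound applies to this count.

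Call the slot typical if the following hold.

1. $\#(\Psi^+\cap I)\le(1-4\delta)w(I)$ for all test sets $I\subseteq V$.
2. $\#(\Psi^-\cap\Gamma(I))\ge(1-4\delta)w(I)$ for all test sets $I\subseteq U$.
3. $\#\Psi^+\le(1+3\delta)X$ and $\#\Psi^-\ge(1-3\delta)X$.
4. $\Psi^-$ meets $\Gamma(\{i\})$ for every $i\in U$.

These conditions imply the stated properties of the callers, and they depend only on the tickets and crew data of the block. Use (7), Lemma 7(a) and $\delta A\ge1$. The means are separated from the thresholds by at least $\delta w(I)$ in conditions 1 and 2, and by at least $\delta X$ in condition 3. In condition 4 the mean is at least $(1-\delta)A$. The slot is therefore atypical with probability at most

$$
\sum_{j\ge1}\nu^{-9j}+(N+2)\nu^{-10}\le4\nu^{-9}\le\nu^{-5}.
$$

This proves (c). ∎

### I. Proof of Lemma 9

Let the scheduling policy run indefinitely, and fix a pool $g$ and a port $o\in V_g$. We first show that $d_{g,o}(t)=o(t)$ almost surely. We use the fact that a counting sequence with long-run rate $c$ has increments $c(t-s)+o(t)$, uniformly over $s\le t$.

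If a typical slot fails, the head of the pool is at a bad position, by Lemma 7(c). The head is nevertheless taken, by Lemma 8(c). So each bad position accounts for at most one failed typical slot. The head advances by at most $M$ positions per slot.

The bad positions form a stationary sequence with finite-range dependence, and blocks are independent. By Lemma 8 and the strong law, the number $f(s,t]$ of failed slots in $(s,t]$ satisfies

$$
f(s,t]\le(1+M)\nu^{-5}(t-s)+o(t)\le\nu^{-4}(t-s)+o(t).
$$

Since $\sigma\ge1/2$, the number $k(s,t]$ of spare $(g,o)$ tickets is at least $\tfrac12\nu^{-2}(t-s)-o(t)$.

The debt is nonnegative. It rises only in failed slots, and then by at most one. While it is positive, it falls by one at every spare $(g,o)$ ticket in a slot that does not fail. Let $s\le t$ be the last time at which it was zero. If $s<t$, slot $s+1$ failed, and the debt is positive at the start of every later slot up to $t$. Hence

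$$
d_{g,o}(t)\le2f(s,t]-k(s,t]\le\big(2\nu^{-4}-\tfrac12\nu^{-2}\big)(t-s)+o(t)\le o(t),
$$

because $\nu\ge2$.

It follows that every queue, of flow $\phi$, has released at least $\sigma\phi t-o(t)$ tasks by time $t$:

- A pool has released as many tasks as there were main tickets for it, less its debts. Lemma 8(a) gives the rate.
- A port $o$ has taken at least as many reserve tasks as it had reserve and spare tickets. Their weights sum to $\beta_o/N$.
- A private queue is covered by Lemma 8(a), and a crew queue by the strong law for its activations.

The queue holds $\rho\phi T+o(T)$ real tasks in probability, and $\sigma\rho'>\rho$. So, with probability tending to one, every real task has started by time $\lfloor\rho'T\rfloor$. The number left is at most the total number $Y$ of arrivals, and $Y/T$ is uniformly integrable. Its expectation is therefore $o(T)$, and

$$
\mathbb EC\le\rho'T+S+o(T)<T
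$$

for large $T$. ∎
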